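\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\ba}{\mathbf a}
\newcommand{\pre}{\pi_{\mathrm{pre}}}
\newcommand{\tea}{\pi_{\mathrm{tea}}}
\newcommand{\stu}[1]{\pi_{\mathrm{stu},#1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Var}{Var}

\title{Comparison Points for Iterative Calibration and Learning:\\
A Short Proof of Convergence to the Oracle Student}
\author{Claude}
\date{Autonomous unpublished manuscript}

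\begin{document}
\maketitle

\begin{abstract}
Distillation can pass a teacher's bias on to its student. Hu, Zhang, and
Simchi-Levi proved that their algorithm IterCaL, which sees rewards on source
prompts only, approaches the best student on target prompts at rate $T^{-1/4}$
in regularized return and at a polynomial rate in KL. We give a short proof
for the same algorithm under the same assumptions. Both rates follow from one
geometric lemma: near the optimum, a move of length $O(\tau)$ removes a
fraction $\tau$ of the optimality gap, as it would for a convex objective. The
only imported result is the classical \L{}ojasiewicz gradient inequality.
Subanalytic graphs, subdifferentials, and the nonlinear recursion of the
original proof are not needed. The argument also works without a unique oracle
student, and it gives a model-dependent return exponent strictly above $1/4$.
\end{abstract}

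\section{Introduction}

Knowledge distillation trains a small model to imitate a larger one
\citep{hinton}, and the student may inherit the teacher's errors along with
its skills \citep{lukasik}. For language models, these errors are especially
hard to correct when answers can be scored on one set of prompts but the
student is meant for another.

\citet{hzs} address this problem with Iterative Calibration and Learning
(IterCaL). Each round corrects the teacher with one source reward. It then
chooses the next student from two candidates, a projected gradient step and a
uniformly random parameter. Their main theorem gives polynomial convergence to
the best student in the class, although the objective may be nonconvex and its
minimizer may be degenerate or lie on the boundary.

Their proof has eleven supporting lemmas and imports two theorems of
subanalytic geometry. The return bound uses the nonsmooth \L{}ojasiewicz
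inequality of \citet{bdl}. This calls for the limiting subdifferential of the
constrained objective, a case analysis of the projected step, and a quadratic
recursion. The KL bound uses a second inequality, from \citet{bm}, whose
hypotheses are checked separately. For a convex objective, the return bound
would be much easier: compare the gradient step with a point on the segment to
the minimizer \citep{nesterov}. This suggests a question.
\begin{center}
\itshape Can the convex argument prove the whole theorem?
\end{center}

\noindent\textbf{Our contribution.}
We show that it can, once the segment is replaced. Let $\Delta$ be the
optimality gap. For every nearly optimal $\theta$ and every $\tau\in[0,1]$, we
find a feasible \emph{comparison point} $\vartheta$ with
\[
\Delta(\vartheta)\le(1-\tau)\Delta(\theta),\qquad
\|\vartheta-\theta\|^2\le A\tau^2\Delta(\theta)^{1/p},
\]
where $A$ and $p$ depend only on the model. Small $\tau$ gives a linear
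recursion and the return bound. The choice $\tau=1$ gives the KL bound. To
construct $\vartheta$ we parametrize the ball by angles. This removes the
boundary, so the gradient inequality for unconstrained analytic functions
suffices. That inequality is a special case of the first theorem imported by
\citet{hzs}, and we prove everything else, in four short lemmas. The
calibration argument, the Hessian bound, and the division of labor between the
two candidates follow their ideas.

\paragraph{Paper structure.}
Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc}
compares the two proofs. Appendix~\ref{app:related} credits earlier work.
Appendices~\ref{app:tools}--\ref{app:lemmas} contain the complete proof.

\paragraph{Notation.}
Norms are Euclidean, $\Proj$ is Euclidean projection, $[n]=\{1,\ldots,n\}$,
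and $\sigma(u)=1/(1+e^{-u})$. Constants, including those in $O(\cdot)$, may
depend on the model but never on the round.

\section{Model setup}
\label{sec:model}

In this section, we restate the model of \citet{hzs} in lighter notation. An
answer to a prompt $x$ is a string $\ba=a_{1:H}$ over a finite vocabulary. Its
$h$th token belongs to a nonempty set $\cB(s_h)$ of legal tokens, determined
by the state $s_h=(x,a_{1:h-1})$. This covers both fixed-length answers and
answers padded after early termination. A policy gives an answer the
probability $\pi(\ba\mid x)=\prod_h\pi(a_h\mid s_h)$. Conversely, a positive
answer law determines token probabilities by conditioning.

Source prompts $x_1,\ldots,x_n$ and target prompts
$\tilde x_1,\ldots,\tilde x_m$ are fixed. The reward $R(x,\ba)\in[0,1]$ is
deterministic and can be queried only at source prompts. Given $\lambda>0$ and
a reference policy $\pre$ that is positive on legal tokens, the regularized
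return at $x$ is
\[
J_x(\pi)=\EE_{\ba\sim\pi(\cdot\mid x)}R(x,\ba)
-\lambda\KL\bigl(\pi(\cdot\mid x)\,\|\,\pre(\cdot\mid x)\bigr).
\]
With $N(x)$ the normalizing constant, put
\begin{equation}
\pi^\star(\ba\mid x)=\pre(\ba\mid x)\,e^{R(x,\ba)/\lambda}/N(x).
\label{eq:gibbs}
\end{equation}
Solving for $R$ and substituting gives
\begin{equation}
J_x(\pi)=\lambda\log N(x)
-\lambda\KL\bigl(\pi(\cdot\mid x)\,\|\,\pi^\star(\cdot\mid x)\bigr),
\label{eq:return}
\end{equation}
so $\pi^\star$ is the unique unrestricted optimum.

Features $\phi(s,a)\in\RR^D$ and $\phi_{\mathrm{stu}}(s,a)\in\RR^d$ of norm at
most one define two softmax classes on $\cB(s)$:
\[
\pi_w(a\mid s)\propto e^{w^\top\phi(s,a)},\qquad
\stu{\theta}(a\mid s)\propto e^{\theta^\top\phi_{\mathrm{stu}}(s,a)}.
\]
For some $B>0$, the parameter $w$ lies in a compact convex set
$W\subseteq\{\|w\|\le B\}$, and $\theta$ lies in the ball
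$\Theta=\{\|\theta\|\le B\}$. The teacher is $\tea=\pi_{w_{\mathrm{tea}}}$
with $w_{\mathrm{tea}}\in W$. All logits lie in $[-B,B]$, so every legal token
satisfies
\begin{equation}
\frac{e^{-2B}}{|\cB(s)|}\le\pi_w(a\mid s),\ \stu{\theta}(a\mid s)
\le\frac{e^{2B}}{|\cB(s)|}.
\label{eq:envelope}
\end{equation}

\begin{assumption}[Realizability]
\label{ass:real}
For some $w^\star\in W$, the policies $\pi^\star$ and $\pi_{w^\star}$ agree at
all states of all source and target prompts.
\end{assumption}

A \emph{$\theta$-rollout} is a pair $(x,\ba)$ with $x=\tilde x_j$ for a
uniform $j\in[m]$ and $\ba\sim\stu{\theta}(\cdot\mid x)$. We write
$\EE_\theta$ for the expectation over it, and define
\begin{align*}
Z_{w,\theta}&=\lambda\log\frac{\stu{\theta}(\ba\mid x)}{\pi_w(\ba\mid x)},&
S_\theta&=\nabla_\theta\log\stu{\theta}(\ba\mid x),\\
F(\theta)&=\EE_\theta Z_{w^\star,\theta},&
\cK(\theta,\vartheta)&=\EE_\theta\log
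\frac{\stu{\theta}(\ba\mid x)}{\stu{\vartheta}(\ba\mid x)}.
\end{align*}
Thus $\cK$ is the average target KL between two students. Let
$\Delta=F-\min_\Theta F$, and let $\Theta^\dagger$ be the set of minimizers of
$F$ on $\Theta$, the \emph{oracle students}. By \eqref{eq:return},
$\Delta(\theta)$ is the average regularized target return of an oracle student
minus that of $\stu{\theta}$. It is a finite sum of products of softmax
probabilities, their logarithms, and constants, so it is real analytic on
$\RR^d$.

\begin{assumption}[Uniqueness]
\label{ass:unique}
The set $\Theta^\dagger$ is a single point $\theta^\dagger$.
\end{assumption}

\begin{assumption}[Identification]
\label{ass:id}
Draw $i\in[n]$ and $h\in[H]$ uniformly and independently, and then
$a_{1:h}\sim\tea(\cdot\mid x_i)$. Let $s=(x_i,a_{1:h-1})$, draw $b$ uniformly
from $\cB(s)$, and put $\bar z=\phi(s,a_h)-\phi(s,b)$. The smallest eigenvalue
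$\mu$ of $\EE[\bar z\bar z^\top]$ is positive.
\end{assumption}

\section{Algorithm}
\label{sec:alg}

Algorithm~\ref{alg:main} is IterCaL with the step sizes and batch sizes of
\citet{hzs}. It uses the constants
\[
\gamma=e^{-1/\lambda}e^{-2B}\sigma'(2B)\mu,\qquad L=\lambda H(1+8BH).
\]

\begin{algorithm}[H]
\caption{IterCaL \citep{hzs}}
\label{alg:main}
Start from $w_0=w_{\mathrm{tea}}$ and $\theta_0\in\Theta$. For
$t=0,\ldots,T-1$, with fresh randomness in each draw:
\begin{enumerate}
\item \emph{Branching.} Draw $i$, $h$, and $a_{1:h}$ as in
Assumption~\ref{ass:id}. Set $s=(x_i,a_{1:h-1})$ and $c_1=a_h$. Draw
$c_0\sim\stu{\theta_t}(\cdot\mid s)$ and set $z=\phi(s,c_1)-\phi(s,c_0)$.
\item \emph{Calibration.} Draw $Y\in\{0,1\}$ with
$\Pr(Y=k)\propto\pre(c_k\mid s)$. Append $c_Y$ to $s$, let $\pre$ finish the
answer, and query its reward $R_t$. Draw
$I\sim\operatorname{Bernoulli}(e^{(R_t-1)/\lambda})$ and set
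\[
g_t=Iz\,[\sigma(z^\top w_t)-Y],\qquad
w_{t+1}=\Proj_W\Bigl(w_t-\frac{g_t}{\gamma(t+2)}\Bigr).
\]
\item \emph{Candidates.} Let $\hat g_t$ be the average of
$S_{\theta_t}Z_{w_{t+1},\theta_t}$ over $t+2$ independent $\theta_t$-rollouts.
Set $\vartheta_{t,1}=\Proj_\Theta(\theta_t-\hat g_t/(2L))$, and draw
$\vartheta_{t,2}$ uniformly from $\Theta$.
\item \emph{Selection.} For $k=1,2$, let $\hat C_{t,k}$ be the average of
$Z_{w_{t+1},\vartheta_{t,k}}$ over $t+2$ independent
$\vartheta_{t,k}$-rollouts. Let $\theta_{t+1}$ be the candidate with the
smaller average, and the first candidate in a tie.
\end{enumerate}
Return $\stu{\theta_T}$.
\end{algorithm}

\section{Theoretical guarantee}
\label{sec:theory}

The following is the main theorem of \citet[Section~4]{hzs}. Their errors
$\Delta_{\lambda,m}(\theta)$ and $\cK_{\lambda,m}(\theta)$ are our
$\Delta(\theta)$ and $\cK(\theta,\theta^\dagger)$.

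\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:real}--\ref{ass:id}, there are constants
$K_1,K_2>0$ and $p\ge1$, depending only on the model, such that for every
$T\ge1$,
\[
\EE\Delta(\theta_T)\le K_1(T+1)^{-1/4},\qquad
\EE\cK(\theta_T,\theta^\dagger)\le K_2(T+1)^{-1/(4p)}.
\]
\end{theorem}

Our proof uses uniqueness only to name the point $\theta^\dagger$. It also
discards the factor $\Delta(\theta)^{1/p}$ when $\tau$ is small. Keeping that
factor gives slightly more.

\begin{corollary}
\label{cor:more}
Under Assumptions~\ref{ass:real} and~\ref{ass:id} alone, there is a
model-dependent $p\ge1$ such that, with $\beta=p/(4p-2)\in(1/4,1/2]$,
\[
\EE\Delta(\theta_T)=O(T^{-\beta}),\qquad
\EE\min_{\vartheta\in\Theta^\dagger}\cK(\theta_T,\vartheta)=O(T^{-\beta/p}).
\]
\end{corollary}

In both statements, $p$ can be taken to be the exponent in
Lemma~\ref{lem:compare} below.

\section{Discussion}
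\label{sec:disc}

The original proof measures progress by a lower bound on subgradients. Ours
exhibits a better point nearby, and this changes three things. First, the
projected step is used only as the minimizer of a quadratic, so normal cones
never arise and boundary optima need no special care. Second, the fraction
$\tau$ is ours to choose, so the recursion is linear, and exploration need
only succeed with some fixed positive probability. Third, the KL bound is the
endpoint $\tau=1$ of the same lemma and needs no second geometric theorem.
Separately, we substitute $w^\star$ directly into the three batch averages.
One estimate then covers all sampling and calibration errors, and $F$ is the
only objective we analyze.

Some use of analyticity remains essential to this route:
Lemma~\ref{lem:compare} fails for the smooth function $e^{-1/\theta^2}$ on an
interval around zero. As in \citet{hzs}, the \L{}ojasiewicz constants are not
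explicit. In particular, Corollary~\ref{cor:more} does not give one exponent
above $1/4$ for all models.

\appendix

\section{Related Work}
\label{app:related}

Our proof draws on three lines of work.

\paragraph{Analysis of IterCaL.}
The model, the algorithm, and Theorem~\ref{thm:main} are due to \citet{hzs},
and we know of no earlier proof other than theirs. Lemma~\ref{lem:cal} and the
first two claims of Lemma~\ref{lem:softmax} condense their arguments. The
weighted telescoping in Lemma~\ref{lem:cal} is as in \citet{lsb}. Our work
replaces their analysis of the student iteration and their passage from return
to KL.

\paragraph{Comparison arguments for gradient methods.}
\citet{nesterov} analyzes a gradient step for a convex objective by testing
its model on the segment to a minimizer. \citet{np} and \citet{fhh} use such
comparisons for objectives that become convex after a change of variables.
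\citet{fehk} obtain stochastic rates that depend on the exponent in a global
\L{}ojasiewicz inequality. Here neither a convex reformulation nor a global
inequality is assumed. We build comparison points near the optimum only.

\paragraph{Error bounds and smooth parametrizations.}
Minimizing a function plus a multiple of a distance is the standard way to
turn a slope bound into a distance bound \citep{ekeland,ioffe,aze}.
\citet[Corollary~4]{bdlm} show that a \L{}ojasiewicz inequality is equivalent
to Lipschitz dependence of the sublevel sets on a rescaled level.
Lemma~\ref{lem:compare} is an instance of that principle, which we prove
directly. \citet{lkb} study smooth parametrizations of constraint sets,
including the map from a sphere onto a ball that we write in angles.
\citet{olpw} track \L{}ojasiewicz exponents through a related
parametrization. We claim no novelty for these devices. Our contribution is to
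combine them into one lemma that yields both parts of Theorem~\ref{thm:main}.

\section{Mathematical Tools}
\label{app:tools}

We use one result without proof. See \citet{feehan} for a modern treatment.

\begin{lemma}[Gradient inequality; \citealp{loj}]
\label{lem:loj}
Let $f:\RR^d\to[0,\infty)$ be real analytic with $f(u_0)=0$. There are $c>0$
and $\rho\in[1/2,1)$ such that $\|\nabla f\|\ge cf^\rho$ on an open
neighborhood of $u_0$.
\end{lemma}

\section{Proofs in Section~\ref{sec:theory}}
\label{app:main}

We state four lemmas and deduce the theorem from them. They are proved in
Appendix~\ref{app:lemmas}, and none uses Assumption~\ref{ass:unique}. The
first supplies the substitute for convexity.

\begin{lemma}[Comparison points]
\label{lem:compare}
There are $\delta\in(0,1]$, $A>0$, and $p\ge1$ with the following property.
For every $\theta\in\Theta$ with $\Delta(\theta)\le\delta$ and every
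$\tau\in[0,1]$, some $\vartheta\in\Theta$ satisfies
\[
\Delta(\vartheta)\le(1-\tau)\Delta(\theta),\qquad
\|\vartheta-\theta\|^2\le A\tau^2\Delta(\theta)^{1/p}.
\]
\end{lemma}

The next two lemmas explain the constants $\gamma$ and $L$ in the step sizes.

\begin{lemma}[Calibration]
\label{lem:cal}
For every $t\ge0$, $\EE\|w_{t+1}-w^\star\|^2\le4/(\gamma^2(t+2))$.
\end{lemma}

\begin{lemma}[Softmax derivatives]
\label{lem:softmax}
For all $\theta,\vartheta\in\Theta$,
\[
\nabla F(\theta)=\EE_\theta[S_\theta Z_{w^\star,\theta}],\qquad
\|\nabla^2F(\theta)\|_{\mathrm{op}}\le L,\qquad
\cK(\theta,\vartheta)\le\tfrac H2\|\theta-\vartheta\|^2.
\]
\end{lemma}

Together they show that, up to a small error, the new student does as well as
the random candidate and as well as any point near the old student.

\begin{lemma}[One round]
\label{lem:round}
There are a constant $M$ and random variables $\xi_t\ge0$ with
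$\EE\xi_t\le M/\sqrt{t+1}$ such that, on every sample path, for all $t\ge0$
and all $\vartheta\in\Theta$,
\begin{equation}
\Delta(\theta_{t+1})\le
\min\bigl\{\Delta(\vartheta)+2L\|\vartheta-\theta_t\|^2,\
\Delta(\vartheta_{t,2})\bigr\}+\xi_t.
\label{eq:round}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q$ be the probability that a uniform point of $\Theta$ has
$\Delta\le\delta/2$. Then $q>0$, because $\Delta$ is continuous and every
neighborhood of a minimizer meets the ball $\Theta$ in positive volume. Fix
$\tau\in[0,q/2]$.

If $\Delta(\theta_t)\le\delta$, insert the point from Lemma~\ref{lem:compare}
into \eqref{eq:round}. The minimum there is then at most
\begin{equation}
(1-\tau)\Delta(\theta_t)+2LA\tau^2\Delta(\theta_t)^{1/p},
\label{eq:near}
\end{equation}
and $\Delta(\theta_t)^{1/p}\le1$. If $\Delta(\theta_t)>\delta$, insert
$\vartheta=\theta_t$. The minimum is then at most $\Delta(\theta_t)$, and
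given $\theta_t$ it is at most $\Delta(\theta_t)/2$ with probability at least
$q$. Its conditional mean is therefore at most $(1-\tau)\Delta(\theta_t)$.
Combining the two cases, $e_t=\EE\Delta(\theta_t)$ satisfies
\begin{equation}
e_{t+1}\le(1-\tau)e_t+2LA\tau^2+\frac M{\sqrt{t+1}}.
\label{eq:rec}
\end{equation}

Put $\tau_t=(t+1)^{-1/4}$ and choose $t_0$ with $\tau_{t_0}\le q/2$. Choose
$K_1\ge2(2LA+M)$ with $K_1\tau_{t_0}\ge\max_\Theta\Delta$, so that
$e_t\le K_1\tau_t$ for $t\le t_0$. If this bound holds at some $t\ge t_0$,
then \eqref{eq:rec} with $\tau=\tau_t$ gives
\[
e_{t+1}\le K_1\bigl(\tau_t-\tfrac12\tau_t^2\bigr)\le K_1\tau_{t+1},
\]
since $\tau_t-\tau_{t+1}\le\tau_t^5/4$ by the mean value theorem. Induction
proves the return bound.

For the KL bound, take $\tau=1$ in Lemma~\ref{lem:compare}. When
$\Delta(\theta)\le\delta$, it gives a point of $\Theta^\dagger$ within squared
distance $A\Delta(\theta)^{1/p}$ of $\theta$. When $\Delta(\theta)>\delta$,
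every point of $\Theta^\dagger$ is within squared distance
$4B^2\le4B^2(\Delta(\theta)/\delta)^{1/p}$. By Lemma~\ref{lem:softmax}, there
is thus a constant $A'$ with
\begin{equation}
\min_{\vartheta\in\Theta^\dagger}\cK(\theta,\vartheta)
\le A'\Delta(\theta)^{1/p}\qquad\text{for all }\theta\in\Theta.
\label{eq:kl}
\end{equation}
Since $\Theta^\dagger=\{\theta^\dagger\}$, Jensen's inequality gives
$\EE\cK(\theta_T,\theta^\dagger)\le A'e_T^{1/p}
\le A'K_1^{1/p}(T+1)^{-1/(4p)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:more}]
Keep the last factor in \eqref{eq:near} and apply Jensen's inequality. The
middle term of \eqref{eq:rec} becomes $2LA\tau^2e_t^{1/p}$. Put
$\eta=\min\{q/2,1/(4LA)\}$ and $\tau=\eta(t+1)^{\beta-1/2}$, and suppose that
$e_t\le K(t+1)^{-\beta}$ with $K\ge\max\{1,4M/\eta\}$. Since
$2\beta-\beta/p=1/2$,
\[
e_{t+1}\le\frac K{(t+1)^\beta}
-\frac{\eta K-2LA\eta^2K-M}{\sqrt{t+1}}
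\le K\Bigl(\frac1{(t+1)^\beta}-\frac\eta{4\sqrt{t+1}}\Bigr).
\]
As $(t+1)^{-\beta}-(t+2)^{-\beta}\le1/(t+1)$, the right side is at most
$K(t+2)^{-\beta}$ once $t+1\ge16/\eta^2$. Enlarging $K$ to cover the finitely
many initial rounds proves the first claim by induction. The second follows
from \eqref{eq:kl} and Jensen's inequality.
\end{proof}

\section{Proofs of the Supporting Lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
We first remove the boundary. Define $\psi:\RR^d\to\RR^d$ by
\[
\psi_k(u)=B\sin u_k\prod_{j<k}\cos u_j,
\qquad\text{so that}\qquad
B^2-\sum_{j\le k}\psi_j(u)^2=B^2\prod_{j\le k}\cos^2u_j.
\]
The identity shows that $\psi$ maps into $\Theta$. It also shows that $\psi$
is onto $\Theta$: once $u_1,\ldots,u_{k-1}$ are fixed, varying $u_k$ gives
$\psi_k$ every value whose square is at most $B^2-\sum_{j<k}\psi_j^2$. The map
is analytic and $2\pi$-periodic in each variable, hence Lipschitz with some
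constant $\Lambda$.

The function $f=\Delta\circ\psi$ is nonnegative, analytic, and periodic. On
the compact torus, cover its zero set by finitely many neighborhoods from
Lemma~\ref{lem:loj}. Outside their union, $f$ is bounded away from zero.
Taking the smallest $c$, the largest $\rho$, and a small enough $\delta\le1$,
we get $\|\nabla f\|\ge cf^\rho$ wherever $f\le\delta$. Put
$p=1/(2-2\rho)\ge1$ and $\kappa=c(1-\rho)/2$. Then $r=f^{1-\rho}=f^{1/(2p)}$
satisfies
\begin{equation}
\|\nabla r\|\ge2\kappa\qquad\text{wherever }0<f\le\delta.
\label{eq:slope}
\end{equation}

Now write $\theta=\psi(u)$, and let $v$ minimize the continuous coercive
function
\[
\Phi(v)=\max\{r(v),(1-\tau)r(u)\}+\kappa\|v-u\|,\qquad v\in\RR^d.
\]
From $\Phi(v)\le\Phi(u)=r(u)$ we get $r(v)\le r(u)$ and
$\kappa\|v-u\|\le\tau r(u)$. Suppose that $r(v)>(1-\tau)r(u)$. Then
\eqref{eq:slope} applies at $v$. A step of small length $\varepsilon$ along
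$-\nabla r(v)$ lowers the first term of $\Phi$ by at least
$2\kappa\varepsilon-o(\varepsilon)$ and raises the second by at most
$\kappa\varepsilon$, contradicting minimality. Hence $r(v)\le(1-\tau)r(u)$,
and $\vartheta=\psi(v)$ satisfies
\[
\Delta(\vartheta)\le(1-\tau)^{2p}\Delta(\theta)\le(1-\tau)\Delta(\theta),
\qquad
\|\vartheta-\theta\|^2\le(\Lambda/\kappa)^2\tau^2\Delta(\theta)^{1/p}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cal}]
The calibration step is rejection sampling from $\pi^\star$. Condition on the
history $\cF_t$ before round $t$ and on the branching step. If $\ba$ extends
$(s,c_k)$, the probability that $Y=k$, the completed answer is $\ba$, and
$I=1$ equals
\[
\frac{\pre(c_k\mid s)\,\pre(a_{h+1:H}\mid s,c_k)}
{\pre(c_0\mid s)+\pre(c_1\mid s)}\;e^{(R(x_i,\ba)-1)/\lambda}.
\]
By \eqref{eq:gibbs}, this is $\pi^\star(\ba\mid x_i)$ times a factor that does
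not depend on $(k,\ba)$. Summing over $\ba$ and using
Assumption~\ref{ass:real} gives
\[
\Pr(Y=k,\,I=1)\propto\pi^\star(c_k\mid s)\propto e^{\phi(s,c_k)^\top w^\star},
\]
also when $c_0=c_1$. So $\Pr(Y=1\mid I=1)=\sigma(z^\top w^\star)$, and the
conditional mean of $g_t$ is
\[
\Pr(I=1)\,\bigl[\sigma(z^\top w_t)-\sigma(z^\top w^\star)\bigr]\,z.
\]
Here $\Pr(I=1)\ge e^{-1/\lambda}$. Since $\|z\|\le2$, both arguments of
$\sigma$ lie in $[-2B,2B]$, where $\sigma'\ge\sigma'(2B)$. With
$v=w_t-w^\star$, the mean value theorem gives
\[
\EE[v^\top g_t\mid\cF_t]
\ge e^{-1/\lambda}\sigma'(2B)\,\EE[(v^\top z)^2\mid\cF_t]
\ge\gamma\|v\|^2.
\]
The last step uses Assumption~\ref{ass:id} and \eqref{eq:envelope}, by which
the law of $c_0$ is at least $e^{-2B}$ times the uniform law on $\cB(s)$.

Projection onto $W$ does not increase the distance to $w^\star$, and
$\|g_t\|\le2$. Thus $V_t=\EE\|w_t-w^\star\|^2$ satisfies
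\[
V_{t+1}\le\Bigl(1-\frac2{t+2}\Bigr)V_t+\frac4{\gamma^2(t+2)^2}.
\]
It follows that $(t+1)(t+2)V_{t+1}\le t(t+1)V_t+4/\gamma^2$. Summing from
round $0$ to round $t$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:softmax}]
Let $\ell=Z_{w^\star,\theta}/\lambda$, so that $|\ell|\le4BH$ by
\eqref{eq:envelope}. Primes denote derivatives in $\theta$ along a unit vector
$v$. Differentiating the logarithm of each softmax twice gives
\[
-\ell''=\sum_{h=1}^H\Var_{b\sim\stu{\theta}(\cdot\mid s_h)}
\bigl(v^\top\phi_{\mathrm{stu}}(s_h,b)\bigr)\in[0,H].
\]
Since $\EE_\theta$ is a finite sum and $\ell'=v^\top S_\theta$, the product
rule reads $(\EE_\theta X)'=\EE_\theta[X'+X\ell']$. The choices $X=1$ and
$X=\ell'$ give $\EE_\theta\ell'=0$ and
$\EE_\theta(\ell')^2=-\EE_\theta\ell''\le H$. The choices $X=\ell$ and
$X=\ell\ell'$ then give
\[
F'=\lambda\EE_\theta[\ell\ell'],\qquad
|F''|=\lambda\bigl|\EE_\theta[(1+\ell)(\ell')^2+\ell\ell'']\bigr|
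\le\lambda\bigl[(1+4BH)H+4BH^2\bigr]=L.
\]
These are the first two claims. Finally, $\ell''\ge-H$ and Taylor's theorem
give
\[
\log\frac{\stu{\theta}(\ba\mid x)}{\stu{\vartheta}(\ba\mid x)}
\le S_\theta^\top(\theta-\vartheta)+\frac H2\|\theta-\vartheta\|^2.
\]
Apply $\EE_\theta$ and use $\EE_\theta S_\theta=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Put $\varepsilon_0=2B\|\hat g_t-\nabla F(\theta_t)\|$ and
$\varepsilon_k=|\hat C_{t,k}-F(\vartheta_{t,k})|$ for $k=1,2$, and let
$\xi_t=2\varepsilon_0+\varepsilon_1+\varepsilon_2$. Completing the square
shows that $\vartheta_{t,1}$ minimizes
\[
Q(\vartheta)=F(\theta_t)+\hat g_t^\top(\vartheta-\theta_t)
+L\|\vartheta-\theta_t\|^2
\]
over $\Theta$. The ball $\Theta$ has diameter $2B$, so Taylor's theorem and
Lemma~\ref{lem:softmax} give
\[
F(\vartheta)-\varepsilon_0\le Q(\vartheta)
\le F(\vartheta)+2L\|\vartheta-\theta_t\|^2+\varepsilon_0
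\qquad\text{for all }\vartheta\in\Theta.
\]
Hence $F(\vartheta_{t,1})\le
F(\vartheta)+2L\|\vartheta-\theta_t\|^2+2\varepsilon_0$. The selection rule
gives $F(\theta_{t+1})\le\min_kF(\vartheta_{t,k})+\varepsilon_1+\varepsilon_2$.
Subtracting $\min_\Theta F$ proves \eqref{eq:round}.

It remains to bound $\EE\xi_t$. There are finitely many target pairs
$(x,\ba)$. For each of them, $Z_{w,\theta}$ and $S_\theta Z_{w,\theta}$ are
smooth in $(w,\theta)$, hence bounded and Lipschitz on the compact convex set
$W\times\Theta$. Replace $w_{t+1}$ by $w^\star$ in the three averages
$\hat g_t,\hat C_{t,1},\hat C_{t,2}$, keeping the same rollouts. Each average
moves by $O(\|w_{t+1}-w^\star\|)$, and this has mean square $O(1/(t+2))$ by
Lemma~\ref{lem:cal}. Given everything drawn before its batch, each new average
consists of $t+2$ independent bounded terms. Their means are
$\nabla F(\theta_t)$, by Lemma~\ref{lem:softmax}, and $F(\vartheta_{t,1})$ and
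$F(\vartheta_{t,2})$, by definition. The sampling errors therefore also have
mean square $O(1/(t+2))$. The Cauchy--Schwarz inequality gives
$\EE\xi_t\le M/\sqrt{t+1}$ for a constant $M$.
\end{proof}

\end{document}
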